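\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\e}{\mathrm e}
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{remark}[defn]{Remark}

\title{The optimal error exponent in model reduction\\ for unstable stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a mean square unstable linear system with multiplicative noise can be approximated, on a long interval $[0,T]$, by a linear time-invariant system of order $r$ driven by the same noise. Let $\varepsilon_r(T)$ be the best relative time-limited $\mathcal H_2$ error, where the reduced coefficients may be complex and may depend on $T$. For all drift and noise matrices with mean square growth rate $\omega>0$, and almost all input and output matrices, we prove
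\[
1-\varepsilon_r(T)^2=\exp\big(-(\omega-\max\{\omega_r,0\})\,T+o(T)\big).
\]
Here $\omega_r$ is the largest growth rate that a matrix of rank at most $r$ can certify in a Lyapunov inequality. If drift and noise have no common invariant subspace, the best relative error tends to one for every order below the full one. For symmetric systems with a spectral gap and small $\omega-\omega_r$, we prove a non-asymptotic version that does not involve the dimension or the stiffness and is attained by one Galerkin projection. Under a gap condition, the exponent is related to the truncated Hankel singular values. An example shows that time-limited balanced truncation can reach only the square root of the optimal horizon. For the heat equation with space-time white noise on a circle, the required order grows linearly in $T$, and we find the constant.
\end{abstract}

\section{Introduction}

Let $w_1,\dots,w_q$ be independent standard Wiener processes. Correlated noise is included, since a square root of its covariance can be absorbed into the coefficients. We study the system
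\begin{subequations}\label{sys}
\begin{align}
dx(t)&=[Ax(t)+Bu(t)]\,dt+\sum_{i=1}^qN_ix(t)\,dw_i(t),\\
y(t)&=Cx(t),\qquad t\in[0,T],
\end{align}
\end{subequations}
with $A,N_i\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$ and an adapted, square integrable control $u$. We write $\Phi(t)$ for the fundamental solution, $\Phi(t,s)=\Phi(t)\Phi(s)^{-1}$, and $H(t)=C\Phi(t)B$ for the impulse response.

A reduced order model (ROM) of order $k$ is any system of the form \eqref{sys} with state dimension $k$, the same Wiener processes and constant coefficients $\bar A,\bar N_i,\bar B,\bar C$. A bar always marks a reduced quantity, and $*$ is the conjugate transpose. We allow complex reduced coefficients and discuss real ones in Remark \ref{rem:scope}. With $\langle X,Y\rangle_F=\tr(XY^*)$, set
\[
\langle H,\bar H\rangle_T=\E\int_0^T\langle H(t),\bar H(t)\rangle_F\,dt .
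\]
The associated norm $\|\cdot\|_T$ is the time-limited $\mathcal H_2$ norm. For zero initial states it controls the output error by
\[
\sup_{t\in[0,T]}\E\|y(t)-\bar y(t)\|_2\le\|H-\bar H\|_T\Big(\E\int_0^T\|u(t)\|_2^2\,dt\Big)^{1/2},
\]
see \cite[Section 3]{RJ}. The object of this paper is
\begin{equation}\label{eps}
\varepsilon_r(T)=\inf\Big\{\frac{\|H-\bar H\|_T}{\|H\|_T}:\ \bar H\text{ belongs to a ROM of order at most }r\Big\}.
\end{equation}
The zero model shows that $\varepsilon_r(T)\le1$.

Most error bounds for stochastic model reduction assume mean square stability \cite{BH,BDR,RP}. Redmann and Jamshidi \cite{RJ} removed this assumption by using time-limited Gramians in the spirit of \cite{GJ}. Their bound contains the truncated Hankel singular values (HSVs) together with covariance errors at time $T$. They note that the latter may dominate when the system is unstable and $T$ is large, and their experiments need larger orders on longer intervals. This leaves open whether the deterioration comes from the method or from the problem, and how long an order $r$ model can remain accurate. Without noise there is no obstruction, because one can keep the unstable modes and reduce the rest; see \cite{ZSW} for balancing in that setting. Stochastic LQG balancing \cite{DR} also treats unstable systems, but it relies on stabilizability and does not determine \eqref{eps}. Work on $\mathcal H_2$ optimal reduction gives first order conditions for stable systems \cite{BB12,FG}, which for symmetric systems are linked to low-rank solutions of Lyapunov equations \cite{BB14,BR}.

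The closest ideas come from quantum many-body theory. The chaos expansion of $H(T)$ has the form of a continuous matrix product state \cite{VC10}. Two fixed inequivalent matrix product states are known to become exponentially orthogonal, by the transfer operator calculus of \cite{FNW}. Truncation errors are bounded by discarded singular values in \cite{VC06}, and the leading eigenvalue of a mixed transfer operator is optimized numerically in \cite{VVHVV}.

We identify the exact exponential rate of the global optimum \eqref{eps}. Section \ref{sec:rank} introduces growth rates $\omega_1\le\dots\le\omega_n=\omega$ through a rank-constrained Lyapunov inequality and constructs a ROM from any solution. Section \ref{sec:main} proves that, for $\omega>0$ and almost all $B,C$, the quantity $1-\varepsilon_r(T)^2$ decays at the rate $\omega-\max\{\omega_r,0\}$. The main difficulty is that the competing ROMs depend on $T$ and can degenerate as $T\to\infty$. We handle this by replacing a ROM with the ideal of relations among its coefficients. Section \ref{sec:quant} gives a non-asymptotic result for symmetric systems with a spectral gap and, under a gap condition, bounds in terms of HSVs. Section \ref{sec:ex} contains two examples.

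\section{Low-rank Lyapunov inequalities and reduced systems}\label{sec:rank}

\subsection{Growth rates of rank $r$}

On $\C^{n\times n}$ define
\[
\K(X)=AX+XA^\top+\Pi(X),\qquad\Pi(X)=\sum_{i=1}^qN_iXN_i^\top .
\]
It\^o's formula gives $\E[\Phi(t)X\Phi(t)^\top]=\e^{t\K}(X)$, so this semigroup preserves positive semidefiniteness. The Gramians of \cite{RJ} are
\[
P_T=\int_0^T\e^{t\K}(BB^\top)\,dt,\qquad Q_T=\int_0^T\e^{t\K^*}(C^\top C)\,dt,
\]
and $\|H\|_T^2=\tr(CP_TC^\top)$. Let $\omega$ be the largest real part of an eigenvalue of $\K$. We call \eqref{sys} \emph{unstable} if $\omega>0$. We call it \emph{irreducible} if $A,N_1,\dots,N_q$ have no common invariant subspace other than $\{0\}$ and $\C^n$. Irreducibility is generic, already for $q=1$.

We use the Perron--Frobenius theorem for the positive semidefinite cone, see \cite{Damm}. It says that the spectral radius of a linear map preserving the cone is an eigenvalue with an eigenvector in the cone. The same holds for the spectral abscissa of the generator of a semigroup of such maps.

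\begin{defn}
For $1\le r\le n$, let
\begin{equation}\label{omegar}
\omega_r=\max\big\{\mu\in\mathbb R:\ \K(X)\ge\mu X\text{ for some }X=X^*\ge0\text{ with }1\le\rank X\le r\big\},
\end{equation}
and let $\delta_r=\omega-\omega_r$.
\end{defn}

The set in \eqref{omegar} is not empty, since one can take $X=vv^*$ with an eigenvector $v$ of $A$. Normalizing $\tr X=1$ shows that the maximum is attained. The value $\omega_r$ is invariant under state space transformations. Without the rank constraint, \eqref{omegar} is the Collatz--Wielandt formula.

\begin{prop}\label{prop:basic}
We have $\omega_1\le\dots\le\omega_n=\omega$. If all $N_i$ vanish, then $\omega_1=\omega$. If the system is irreducible, then $\omega_r<\omega$ for all $r<n$.
\end{prop}

\begin{proof}
The inequality $\K(X)\ge\mu X$ implies $\e^{t\K}(X)\ge\e^{\mu t}X$, so $\omega_r\le\omega$. A Perron eigenvector gives $\omega_n=\omega$. Without noise, an eigenvector for a rightmost eigenvalue of $A$ gives $\omega_1=\omega$.

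Let the system be irreducible, and let $\K(X)=\omega X$ with $0\ne X\ge0$. For $v\in\ker X$, the identity $v^*\K(X)v=0$ gives $XN_i^\top v=0$. Then $\K(X)v=0$ gives $XA^\top v=0$. So $\ker X$ is invariant under the transposed coefficients, and $X>0$. In the same way, $\K^*(Q)=\omega Q$ for some $Q>0$. If now $\K(X)\ge\omega X$ with $0\neq X\ge0$, pairing with $Q$ shows that equality holds. Hence $X$ has rank $n$.
\end{proof}

\subsection{Reduced order modeling from a Lyapunov inequality}

For a ROM of order $k$, define operators on $\C^{n\times k}$ and $\C^{k\times k}$ by
\[
\tilde\K(Y)=AY+Y\bar A^*+\sum_iN_iY\bar N_i^*,\qquad
\bar\K(Z)=\bar AZ+Z\bar A^*+\sum_i\bar N_iZ\bar N_i^* .
\]
Then $\E[\Phi(t)Y\bar\Phi(t)^*]=\e^{t\tilde\K}(Y)$ and $\E[\bar\Phi(t)Z\bar\Phi(t)^*]=\e^{t\bar\K}(Z)$. Thus $\tilde\K$ governs the correlation of the two systems, and $\bar\K$ governs the size of the ROM.

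\begin{prop}\label{prop:rom}
\begin{enumerate}
\item[(a)] If $\tilde\K(Y)=\lambda Y$ and $\bar\K(I)\le\mu I$, then $\K(YY^*)\ge(2\operatorname{Re}\lambda-\mu)YY^*$.
\item[(b)] If $V\in\C^{n\times k}$ has rank $k$ and $R=\K(VV^*)-\mu VV^*\ge0$, then there are $\bar A,\bar N_i\in\C^{k\times k}$ with $\tilde\K(V)=\mu V$ and $\bar\K(I)\le\mu I$. They can be taken real if $V$ is real.
\end{enumerate}
\end{prop}

\begin{proof}
Part (a) follows from the identity
\[
\K(YY^*)=\tilde\K(Y)Y^*+Y\tilde\K(Y)^*-Y\bar\K(I)Y^*+\sum_i(N_iY-Y\bar N_i)(N_iY-Y\bar N_i)^*,
\]
which is checked by expanding the right side.

For (b), let $W$ minimize the nonnegative quadratic function $\tr(W^*RW)$ on the affine space $\{W:V^*W=I\}$. The columns of $RW$ then lie in the image of $V$. Hence $RW=VD$, and $D=W^*RW\ge0$. Put
\[
\bar A=W^*AV-D,\qquad\bar N_i=W^*N_iV .
\]
The equation $RW=VD$ now reads $\tilde\K(V)=\mu V$. Multiplying it by $W^*$ from the left gives $\bar\K(I)=\mu I-D$.
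\end{proof}

\section{Optimal error on long intervals}\label{sec:main}

Optimizing over a scalar factor in $\bar C$ shows that
\begin{equation}\label{Er}
E_r(T):=\big(1-\varepsilon_r(T)^2\big)\|H\|_T^2=\sup\frac{|\langle H,\bar H\rangle_T|^2}{\|\bar H\|_T^2},
\end{equation}
where the supremum runs over ROMs of order at most $r$ with $\|\bar H\|_T\ne0$. So $E_r(T)$ is the part of the output energy that order $r$ can reproduce.

\begin{thm}\label{thm:main}
Let $A,N_1,\dots,N_q$ and $1\le r\le n$ be given.
\begin{enumerate}
\item[(i)] For every $\mu>\omega_r$ there is a constant $c$ such that, for all $B,C$, all ROMs of order at most $r$ and all $t\ge0$,
\begin{equation}\label{uniform}
\big|\E\langle H(t),\bar H(t)\rangle_F\big|^2\le c\,\|B\|_F^2\|C\|_F^2\,\e^{\mu t}\;\E\|\bar H(t)\|_F^2 .
\end{equation}
\item[(ii)] If $\omega>0$, then for Lebesgue almost all $(B,C)$,
\[
\lim_{T\to\infty}\frac1T\log\big(1-\varepsilon_r(T)^2\big)=-\big(\omega-\max\{\omega_r,0\}\big).
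\]
\item[(iii)] If $\omega>0$, the system is irreducible and $r<n$, then $\varepsilon_r(T)\to1$ exponentially fast for all $B\ne0$ and $C\neq0$.
\end{enumerate}
\end{thm}

By (iii), a loss of accuracy for large $T$ is unavoidable for irreducible unstable systems. Even if only one state is removed and the ROM is tuned to the interval, it is eventually almost as inaccurate as the zero model. Part (ii) gives the exact rate, which is $\delta_r$ when $\omega_r\ge0$.

\begin{remark}\label{rem:scope}
The lower bounds on the error hold in particular for real ROMs. Conversely, $\operatorname{Re}\bar H$ is the impulse response of a real ROM of twice the order, and its error is not larger. If \eqref{omegar} has a real maximizer, the proof below attains the rate with real ROMs of order at most $r$.

Part (i) also applies to outputs. Let $u$ vanish after a time $t_0$. Condition on the past at $t_0$ and use \eqref{uniform} with $x(t_0),\bar x(t_0)$ in place of $B,\bar B$. For $t\ge t_0$ this gives
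\[
\E\|y(t)-\bar y(t)\|_2^2\ge\E\|y(t)\|_2^2-c\,\|C\|_F^2\,\e^{\mu(t-t_0)}\,\E\|x(t_0)\|_2^2 .
\]
All our lower bounds concern second moments and linear ROMs. Problem \eqref{omegar} is not convex, and we do not claim an efficient algorithm for it.
\end{remark}

\subsection{A uniform estimate in discrete time}

Fix $M_1,\dots,M_d\in\C^{n\times n}$ and set $\T(X)=\sum_aM_aXM_a^*$. Let $\rho_r$ be the supremum of all $\varrho\ge0$ such that $\T(X)\ge\varrho X$ for some $X\ge0$ with $1\le\rank X\le r$.

Let $\F=\bigoplus_{j\ge0}\F_j$ be the algebra of complex polynomials in $d$ noncommuting variables, graded by degree. We declare the words orthonormal, so that multiplication identifies $\F_i\otimes\F_j$ with $\F_{i+j}$. We write $f(M)$ for the value of $f\in\F$ at $(M_1,\dots,M_d)$, and $M_\alpha$ for the value of a word $\alpha$. For a subspace $U\subset\F_j$ with orthonormal basis $(f_l)$, put
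\[
\T_U(X)=\sum_lf_l(M)Xf_l(M)^*,\qquad|U|=\|\T_U(I)\|_2 .
\]
The map $\T_U$ depends only on the orthogonal projection onto $U$, and it does so continuously. The number $|U|$ is monotone in $U$ and subadditive on orthogonal sums. Since $\T_{U\otimes U'}=\T_U\T_{U'}$, we also have $|U\otimes U'|\le|U|\,|U'|$.

For a homogeneous two-sided ideal $J=\bigoplus_jJ_j$, let $a_j(J)=|J_j^\perp|$, with the complement taken in $\F_j$. The ideal property gives $J_{i+j}^\perp\subset J_i^\perp\otimes J_j^\perp$. Hence $a_j(J)$ is submultiplicative, and
\[
\rho(J):=\lim_{j\to\infty}a_j(J)^{1/j}=\inf_{j\ge1}a_j(J)^{1/j}.
\]
For a tuple $\bar M=(\bar M_1,\dots,\bar M_d)$ of $k\times k$ matrices, let $J(\bar M)$ be the ideal spanned by the homogeneous polynomials that vanish at $\bar M$.

We need two theorems on polynomial identities. The standard polynomial of degree $2r$ is $s_{2r}=\sum_\sigma\operatorname{sgn}(\sigma)x_{\sigma(1)}\cdots x_{\sigma(2r)}$.
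\begin{itemize}
\item Amitsur and Levitzki \cite{AL}: $s_{2r}$ vanishes identically on $\C^{k\times k}$ if and only if $k\le r$.
\item Rowen \cite{Rowen}: in a prime algebra that satisfies a polynomial identity, every nonzero two-sided ideal contains a nonzero central element.
\end{itemize}
Recall that an algebra is prime if the product of two nonzero ideals is never zero. Step 3 below is a simple graded case of the structure theory of prime algebras of linear growth \cite{SW}.

\begin{prop}\label{prop:discrete}
For every $\varrho>\rho_r$ there is a constant $c$ such that $a_j(J(\bar M))\le c\varrho^j$ for all $j\ge0$ and all tuples $\bar M$ of matrices of size at most $r$.
\end{prop}

\begin{proof}
\emph{Step 1: compactness.} Let $\mathfrak J$ be the set of homogeneous ideals $J$ such that $\dim J_j^\perp\le r^2$ for all $j$ and $J$ contains all values of $s_{2r}$ on words. By multilinearity, $s_{2r}$ is then an identity of $\F/J$. By the Amitsur--Levitzki theorem, $\mathfrak J$ contains all ideals $J(\bar M)$ in the statement.

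Identify $J$ with the sequence of orthogonal projections onto the spaces $J_j$. The ideal property and the two conditions above are closed in the product topology, so $\mathfrak J$ is compact. Each $a_j$ is continuous on it. We show below that
\begin{equation}\label{claim}
\rho(J)\le\rho_r\qquad\text{for all }J\in\mathfrak J.
\end{equation}
Then the open sets $\{a_i<\varrho^i\}$, $i\ge1$, cover $\mathfrak J$, and those with $i\le i_0$ suffice for some $i_0$. On the $i$th set, submultiplicativity gives $a_j\le\varrho^{i\lfloor j/i\rfloor}\max_{l<i_0}|\F_l|$. This proves the proposition.

\emph{Step 2: reduction to a prime ideal.} Let $J\in\mathfrak J$ with $\varrho_0=\rho(J)>0$. Consider the homogeneous ideals $J'\supset J$ with $a_j(J')\ge\varrho_0^j$ for all $j\ge1$. The union of a chain of such ideals is again one, because each $\F_j$ is finite dimensional. By Zorn's lemma there is a maximal one. It lies in $\mathfrak J$ and has the same value of $\rho$, so we may assume that it is $J$.

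Suppose that $L,L'$ are homogeneous ideals that strictly contain $J$ and satisfy $LL'\subset J$. By maximality there are $j\geq1$ and $0<\theta<\varrho_0^j$ such that $U=L_j^\perp$ and $U'=(L'_j)^\perp$ satisfy $|U|,|U'|\le\theta$. For $\ell\ge1$ we have the orthogonal decomposition
\[
\F_{\ell j}=U^{\otimes\ell}\oplus\bigoplus_{l=0}^{\ell-1}U^{\otimes l}\otimes L_j\otimes\F_j^{\otimes(\ell-l-1)} .
\]
The complement of $(U')^{\otimes(\ell-l-1)}$ lies in $L'$, and $LL'\subset J$. Therefore
\[
J_{\ell j}^\perp\subset U^{\otimes\ell}\oplus\bigoplus_{l=0}^{\ell-1}U^{\otimes l}\otimes L_j\otimes(U')^{\otimes(\ell-l-1)} .
\]
This gives $\varrho_0^{\ell j}\le\theta^\ell+\ell\,|\F_j|\,\theta^{\ell-1}$, which is false for large $\ell$.

So in $\A=\F/J$ the product of two nonzero homogeneous ideals is nonzero. If $f\A f'=0$ for some nonzero $f,f'\in\A$, the same holds for their components of highest degree, which we have just excluded. Hence $\A$ is prime. Moreover, $1\le\dim\A_j\le r^2$ for all $j$.

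\emph{Step 3: $J$ comes from an irreducible tuple.} Let $L$ be a nonzero proper homogeneous ideal of $\A$. By Rowen's theorem it contains a nonzero central element. Homogeneous components of central elements are central, so $L$ contains a homogeneous central element $\zeta\ne0$ of some degree $d_0\ge1$. Since $\A$ is prime, multiplication by $\zeta$ is injective. Thus $\dim\A_j\le\dim\A_{j+d_0}\le r^2$, and $\zeta\A_j=\A_{j+d_0}$ for all large $j$. We conclude that
\begin{equation}\label{cofinite}
\text{every nonzero homogeneous ideal of $\A$ contains $\A_j$ for all large $j$.}
\end{equation}

Fix such a $\zeta$ for $L=\bigoplus_{j\ge1}\A_j$. The algebra $\A/(\zeta-1)$ is finite dimensional. It is not zero, since comparing highest degrees shows that $\zeta-1$ is not invertible. By Wedderburn's theorem it maps onto some $\C^{k\times k}$, and $k\le r$ by the Amitsur--Levitzki theorem. Let $\bar M_a$ be the images of the variables. Then $J(\bar M)\supset J$. The ideal $J(\bar M)/J$ contains no power of $\zeta$, because $\zeta(\bar M)=I$. So \eqref{cofinite} gives $J=J(\bar M)$.

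The map $Z\mapsto\sum_a\bar M_aZ\bar M_a^*$ has a positive semidefinite eigenvector. Its image is invariant under the $\bar M_a$, which generate $\C^{k\times k}$, so it is positive definite. The eigenvalue is positive because $\zeta(\bar M)\ne0$. Similarities and common nonzero scalings do not change $J(\bar M)$. We may therefore assume
\begin{equation}\label{unital}
\sum_a\bar M_a\bar M_a^*=I,
\end{equation}
with $\zeta(\bar M)$ now a nonzero multiple of $I$.

\emph{Step 4: the growth rate of $J(\bar M)$.} Let $\mathcal S_j=\{f(\bar M):f\in\F_j\}$. Then $\mathcal S_{j+d_0}=\mathcal S_j$ for $j\ge j_0$, say. Taking the adjoint of the evaluation map shows that $J_j^\perp$ consists of the polynomials
\[
f_Z=\sum_{|\alpha|=j}\tr(\bar M_\alpha^*Z)\,\alpha,\qquad Z\in\mathcal S_j .
\]
We claim that $\|f_Z\|\ge c_1\|Z\|_F$ for all large $j$, with $c_1>0$ independent of $j$.

Let $0\ne G\in\mathcal S_i$. By \eqref{cofinite}, the matrices $\bar M_\alpha G\bar M_\beta$ with $|\alpha|+|\beta|=\ell$ span $\mathcal S_{i+\ell}$ for some $\ell$. This property is open in $G\in\mathcal S_i$ and persists when $\ell$ increases. By compactness of the unit spheres of $\mathcal S_{j_0},\dots,\mathcal S_{j_0+d_0-1}$ and periodicity, there are one $\ell$ and one $c_2>0$ with
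\[
\sum_{|\alpha|+|\beta|=\ell}|\langle Z,\bar M_\alpha G\bar M_\beta\rangle_F|^2\ge c_2\|G\|_F^2\|Z\|_F^2
\qquad(i\ge j_0,\ G\in\mathcal S_i,\ Z\in\mathcal S_{i+\ell}).
\]
Sum this over $G=\bar M_\gamma$ with $|\gamma|=i$. By \eqref{unital} we obtain $(\ell+1)\|f_Z\|^2\ge c_2k\|Z\|_F^2$, which proves the claim.

Let $\tilde\T(Y)=\sum_aM_aY\bar M_a^*$. For $v\in\C^n$ we have $f_Z(M)v=\sum_{l=1}^k\tilde\T^j(ve_l^\top)Ze_l$, where $e_l$ are the unit vectors. Since $\dim J_j^\perp\le r^2$, the claim gives $a_j(J)\le c_3\|\tilde\T^j\|^2$ for large $j$. Hence $\rho(J)\le|\lambda|^2$ for some eigenvalue $\lambda$ of $\tilde\T$. If $Y$ is a corresponding eigenvector, then \eqref{unital} yields
\[
\T(YY^*)-|\lambda|^2YY^*=\sum_a(M_aY-\lambda Y\bar M_a)(M_aY-\lambda Y\bar M_a)^*\ge0 .
\]
As $1\le\rank YY^*\le r$, we get $|\lambda|^2\le\rho_r$. This proves \eqref{claim}.
\end{proof}

\subsection{Return to continuous time}

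\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) There is a step size $h>0$ for which the number $\rho_r$ associated with $\T=\e^{h\K}$ is smaller than $\e^{\mu h}$. Otherwise, fix $\mu'\in(\omega_r,\mu)$. For every $h>0$ there would be $X_h\ge0$ of trace one and rank at most $r$ with $\e^{h\K}(X_h)\ge\e^{\mu'h}X_h$. Subtract $X_h$, divide by $h$ and pass to a convergent subsequence as $h\to0$. The limit satisfies $\K(X)\ge\mu'X$, contradicting \eqref{omegar}.

Fix this $h$ and let $d=n^2+r^2$. Choose orthonormal random variables $\xi_1,\dots,\xi_{n^2}$, depending on the noise on $[0,h]$, whose span contains the entries of $\Phi(h)$. Given a ROM, extend them to such a family $\xi_1,\dots,\xi_d$ whose span also contains the entries of $\bar\Phi(h)$. Then
\[
\Phi(h)=\sum_aM_a\xi_a,\qquad\bar\Phi(h)=\sum_a\bar M_a\xi_a,\qquad\e^{h\K}(X)=\sum_aM_aXM_a^* .
\]
The $M_a$ do not depend on the ROM, since $M_a=0$ for $a>n^2$.

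The noise increments are independent and stationary. Hence $\Phi(jh)=\sum_{|\alpha|=j}M_\alpha\xi_\alpha$ and $\bar\Phi(jh)=\sum_{|\alpha|=j}\bar M_\alpha\xi_\alpha$, where the $\xi_\alpha$ are products of shifted copies of the $\xi_a$ and are orthonormal. Let $J=J(\bar M)$, and take an orthonormal basis $(f_l)$ of $\F_j$ adapted to $J_j^\perp\oplus J_j$. After the corresponding unitary change of the $\xi_\alpha$,
\[
\Phi(jh)=\sum_lf_l(M)\eta_l,\qquad\bar\Phi(jh)=\sum_{f_l\in J_j^\perp}f_l(\bar M)\eta_l
\]
with orthonormal $\eta_l$. For $jh\le t<(j+1)h$, put
\[
H'(t)=C\Phi(t,jh)\sum_{f_l\in J_j^\perp}f_l(M)B\,\eta_l .
\]
The $\eta_l$ are independent of the pair $(\Phi(t,jh),\bar\Phi(t,jh))$. So $\E\langle H(t),\bar H(t)\rangle_F=\E\langle H'(t),\bar H(t)\rangle_F$, and
\[
\E\|H'(t)\|_F^2=\tr\Big(C\e^{(t-jh)\K}\big(\T_{J_j^\perp}(BB^\top)\big)C^\top\Big)
\le\|B\|_F^2\|C\|_F^2\,a_j(J)\max_{0\le s\le h}\|\e^{s\K}(I)\|_2 .
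\]
The Cauchy--Schwarz inequality and Proposition \ref{prop:discrete} with $\varrho=\e^{\mu h}$ give \eqref{uniform}.

(ii) Write $\omega_r^+=\max\{\omega_r,0\}$. By \eqref{uniform} and the Cauchy--Schwarz inequality in time, $\limsup T^{-1}\log E_r(T)\le\omega_r^+$. We prove that, for almost all $(B,C)$, there is $c>0$ with
\begin{equation}\label{attain}
E_r(T)\ge c\,\e^{\omega_r^+T}\qquad\text{for all large }T.
\end{equation}
Since $E_n(T)=\|H\|_T^2$ and $\omega_n=\omega$, these two bounds for the orders $r$ and $n$ imply (ii). Let $\mathbf b$ be the first column of $B$ and $\mathbf c^\top$ the first row of $C$. We use ROMs for which only the $(1,1)$ entry of $\bar H$ is nonzero.

Suppose that $\omega_r\le0$ and $\mathbf c^\top\mathbf b\ne0$. Let this entry be $\e^{-at}$ with $a$ large. Then $\langle H,\bar H\rangle_T\to\mathbf c^\top(aI-A)^{-1}\mathbf b\ne0$ and $\|\bar H\|_T$ is bounded, so \eqref{attain} holds.

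Suppose that $\omega_r>0$. Take $\bar A,\bar N_i$ from Proposition \ref{prop:rom}(b) with $\mu=\omega_r$, and let $\mathcal P\ne0$ be the spectral projection of $\tilde\K$ at $\mu$. For indices $i,j$ and an operator $\mathcal R$ on $\C^{n\times k}$, put $\psi(\mathcal R)=\mathbf c^\top\mathcal R(\mathbf be_j^\top)e_i$. We can choose $i,j$ so that the bilinear form $(\mathbf b,\mathbf c)\mapsto\psi(\mathcal P)$ is not zero. Then $\psi(\mathcal P)\ne0$ for almost all $(B,C)$.

Let $\Theta\subset(0,\infty)$ be a compact interval of positive length on which $\tilde\K+\theta$ is invertible. For $\theta\in\Theta$, use the drift $\bar A+\theta I$ and the entry $\e^{\theta t}e_i^\top\bar\Phi(t)e_j$, where $\bar\Phi$ belongs to $\bar A$. From $\bar\K(I)\le\mu I$ we get $\|\bar H\|_T^2\le\e^{(\mu+2\theta)T}/\mu$. Moreover,
\[
\langle H,\bar H\rangle_T=\e^{\theta T}G_T(\theta)-G_0(\theta),\qquad G_T(\theta)=\psi\big((\tilde\K+\theta)^{-1}\e^{T\tilde\K}\big).
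\]
All $G_T$ lie in one finite dimensional space of rational functions. Let $l$ be maximal with $\psi((\tilde\K-\mu)^l\mathcal P)\ne0$. The coefficient of $(\theta+\mu)^{-l-1}$ in the Laurent expansion of $G_T$ at $-\mu$ is $(-1)^l\e^{\mu T}\psi((\tilde\K-\mu)^l\mathcal P)$. By equivalence of norms, $\max_\Theta|G_T|\ge c'\e^{\mu T}$ with $c'>0$. Inserting a maximizing $\theta$ into \eqref{Er} gives \eqref{attain}.

(iii) Let $F(t)=\e^{t\K}(BB^\top)$. A vector $v\in\ker P_1$ satisfies $F(t)v=0$, and hence $\K(F(t))v=0$, on $[0,1]$. As in the proof of Proposition \ref{prop:basic}, $\ker P_1$ is invariant under $A^\top$ and the $N_i^\top$. So $P_1>0$, and likewise $Q_1>0$. Comparing $P_1$ with a Perron eigenvector gives
\[
\|H\|_{t+2}^2\ge\int_0^1\!\!\int_0^1\E\|H(t+s+s')\|_F^2\,ds\,ds'=\langle\e^{t\K}(P_1),Q_1\rangle_F\ge c\,\e^{\omega t}.
\]
The claim follows from (i) and Proposition \ref{prop:basic}.
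\end{proof}

\section{Quantitative bounds}\label{sec:quant}

\subsection{Symmetric systems}\label{sec:sym}

The constant in Theorem \ref{thm:main} comes from compactness and is not explicit. More can be said if $A=A^\top$ and $N_i=N_i^\top$, which we assume in this subsection. This holds for spectral Galerkin discretizations of stochastic heat equations such as the one in \cite{RJ}. The operator $\K$ is then self-adjoint. The statements and proofs of this subsection remain valid if only real matrices and real ROMs are admitted in \eqref{omegar} and \eqref{eps}.

\begin{prop}\label{prop:ray}
For symmetric systems,
\[
\omega_r=\max\{\langle\K(Y),Y\rangle_F:\ \|Y\|_F=1,\ \rank Y\le r\},
\]
and the maximum is attained at a matrix $X_r\ge0$.
\end{prop}

\begin{proof}
Call the maximum $m_r$. Pairing $\K(X)\ge\mu X$ with $X$ gives $\omega_r\le m_r$.

For the converse we use the trace inequality of Kennedy, Lieb and Shastry \cite{KLS}. Let $Y=U_1SU_2^*$ be a thin singular value decomposition, and put $Y_l=U_lSU_l^*$ and $G_{il}=S^{1/2}U_l^*N_iU_lS^{1/2}$. Then
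\[
\langle\K(Y),Y\rangle_F=\tr(AY_1^2)+\tr(AY_2^2)+\sum_i\tr(G_{i1}G_{i2})\le\frac12\sum_{l=1}^2\langle\K(Y_l),Y_l\rangle_F,
\]
because $2\tr(G_{i1}G_{i2})\le\tr G_{i1}^2+\tr G_{i2}^2$. So there is a maximizer $X_r\ge0$.

Let $\pi$ be the orthogonal projection onto its image. Then $X_r$ maximizes the Rayleigh quotient on the linear space $\{Y:Y=Y\pi\}$. Hence the Hermitian matrix $R=\K(X_r)-m_rX_r$ satisfies $R\pi=0$. It follows that $R=(I-\pi)\Pi(X_r)(I-\pi)\ge0$, and $\omega_r\ge m_r$.
\end{proof}

Let the columns of $V$ be an orthonormal basis of the image of $X_r$. We consider the Galerkin model
\begin{equation}\label{gal}
\bar A=V^*AV,\qquad\bar N_i=V^*N_iV,\qquad\bar B=V^*B,\qquad\bar C=CV .
\end{equation}
It has the largest mean square growth rate among all Galerkin models of order at most $r$. Its subspace does not depend on $B$, $C$ or $T$.

\begin{thm}\label{thm:sym}
Let the system be symmetric, and let $\omega>0$ be a simple eigenvalue of $\K$ with eigenvector $\Sigma\ge0$, $\|\Sigma\|_F=1$. Let $g\in(0,\omega]$ be such that all other eigenvalues are at most $\omega-g$. Suppose that $B\neq0$, $C\ne0$ and
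\[
\|BB^\top\|_F\le\kappa\langle BB^\top,\Sigma\rangle_F,\qquad\|C^\top C\|_F\le\kappa\langle C^\top C,\Sigma\rangle_F .
\]
Put $\eta=\kappa^2\big(\sqrt{\delta_r/g}+\e^{-gT/4}\big)$. There is an absolute constant $c_0$ such that $\eta\le1/c_0$ implies
\[
(1-c_0\eta)\,\e^{-\delta_rT}\le1-\varepsilon_r(T)^2\le(1+c_0\eta)\,\e^{-\delta_rT}.
\]
The left inequality is achieved by \eqref{gal}. The right one also holds if ROMs with bounded deterministic time-dependent coefficients are admitted.
\end{thm}

For small $\eta$, the optimal error thus follows the curve $\sqrt{1-\e^{-\delta_rT}}$, and $1/\delta_r$ is the horizon that order $r$ can cover. Neither $n$ nor $q$ nor the norms of $A$ and $N_i$ appear in the estimate.

\begin{proof}
All implied constants are absolute. Scale $B$ and $C$ so that both inner products with $\Sigma$ equal one. Since $\kappa\ge1$, we may assume $\delta_r\le g/4$. For $\mu\in\{\omega_r,\omega\}$ we then have
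\begin{equation}\label{int}
\int_0^T\Big[(1+O(\eta))\e^{\mu t}+O\big(\kappa^2\e^{(\omega-g)t}\big)\Big]dt=(1+O(\eta))\frac{\e^{\mu T}}\omega ,
\end{equation}
where we used $\int_0^T\e^{(\omega-g)t}dt\le2\e^{(\omega-g/2)T}/\omega$. The function $\E\|H(t)\|_F^2=\langle\e^{t\K}(BB^\top),C^\top C\rangle_F$ has the form of this integrand with $\mu=\omega$. It remains to show that $E_r(T)=(1+O(\eta))\e^{\omega_rT}/\omega$.

\emph{Upper bound.} Take any ROM, possibly with time-dependent coefficients. Let $\mathcal V_t$ be the span of the rows of $\bar\Phi(t)\bar B$ in the Hilbert space of square integrable random row vectors. Project each row of $z(t)=\Phi(t)B$ onto $\mathcal V_t$ to obtain $\hat z(t)$. The matrix $X(t)=\E[\hat z(t)\hat z(t)^*]$ has rank at most $r$.

For $s\le t$, the rows of $\Phi(t,s)(z(s)-\hat z(s))$ are orthogonal to $\mathcal V_t$ by independence of the increments. So $\hat z(t)$ is also the projection of $\Phi(t,s)\hat z(s)$. Projections decrease Gram matrices, and therefore
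\begin{equation}\label{sub}
0\le X(t)\le\e^{(t-s)\K}(X(s)),\qquad X(0)\le BB^\top .
\end{equation}
The Frobenius norm is monotone on positive semidefinite matrices. By Proposition \ref{prop:ray}, we get $\|X(s+h)\|_F\le(1+\omega_rh+o(h))\|X(s)\|_F$, uniformly in $s$. Refining partitions gives $\|X(t)\|_F\le\e^{\omega_r(t-s)}\|X(s)\|_F$. We use this on $[s,t-s]$ and \eqref{sub} on the two remaining intervals. For $0\le2s\le t$ we obtain
\[
\tr(CX(t)C^\top)\le\|\e^{s\K}(C^\top C)\|_F\,\e^{\omega_r(t-2s)}\,\|\e^{s\K}(BB^\top)\|_F\le\e^{\omega_rt+2\delta_rs}\big(1+\kappa^2\e^{-2gs}\big).
\]
With $s=\min\{t/2,(\delta_rg)^{-1/2}\}$, the right side has the form of the integrand in \eqref{int} for $\mu=\omega_r$. The rows of $\bar H(t)$ lie in $\mathcal V_t$, so
\[
|\langle H,\bar H\rangle_T|^2\le\|\bar H\|_T^2\int_0^T\tr(CX(t)C^\top)\,dt .
\]
This proves the upper bound.

\emph{Lower bound.} Take \eqref{gal} and $\pi=VV^*$. The isometries $Y\mapsto YV^*$ and $Z\mapsto VZV^*$ identify $\tilde\K$ and $\bar\K$ with the compressions of $\K$ to $\{Y=Y\pi\}$ and $\{Y=\pi Y\pi\}$. By Proposition \ref{prop:ray}, both compressions have the leading eigenpair $(\omega_r,X_r)$. By interlacing, their other eigenvalues are at most $\omega-g$. So $\E\langle H(t),\bar H(t)\rangle_F$ and $\E\|\bar H(t)\|_F^2$ are both of the form
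\[
\langle BB^\top,X_r\rangle_F\,\langle C^\top C,X_r\rangle_F\,\e^{\omega_rt}+O\big(\kappa^2\e^{(\omega-g)t}\big).
\]
We have $\delta_r\ge g(1-\langle X_r,\Sigma\rangle_F^2)$ and $\langle X_r,\Sigma\rangle_F\ge0$. Hence $\|X_r-\Sigma\|_F^2\le2\delta_r/g$, and the coefficient of $\e^{\omega_rt}$ is $1+O(\eta)$. By \eqref{int},
\[
\|H\|_T^2-\|H-\bar H\|_T^2=2\operatorname{Re}\langle H,\bar H\rangle_T-\|\bar H\|_T^2=(1+O(\eta))\frac{\e^{\omega_rT}}\omega.\qedhere
\]
\end{proof}

\subsection{Relation to Hankel singular values}

We drop symmetry and assume that, in suitable real coordinates, there are $g>0$ and $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n\ge0$ and $\|\Sigma\|_F=1$ such that
\begin{equation}\label{gap}
\K(\Sigma)=\K^*(\Sigma)=\omega\Sigma,\qquad\operatorname{Re}\langle\K(X),X\rangle_F\le(\omega-g)\|X\|_F^2\quad\text{for }X\perp\Sigma .
\end{equation}
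For an irreducible system, the first condition is achieved by balancing the two Perron eigenvectors, while the second is an assumption. For a symmetric system with simple $\omega$, both hold after an orthogonal change of basis.

If $\omega>0$, then \eqref{gap} implies
\[
\omega\e^{-\omega T}P_T\to\langle BB^\top,\Sigma\rangle_F\,\Sigma,\qquad\omega\e^{-\omega T}Q_T\to\langle C^\top C,\Sigma\rangle_F\,\Sigma .
\]
When both inner products are nonzero, the $\sigma_j$ are therefore the limits of the normalized time-limited HSVs of \cite{RJ}.

\begin{prop}\label{prop:hsv}
Assume \eqref{gap} and $r<n$. Let $\tau=\sum_{j>r}\sigma_j^2$ and $\tau'=\tau/(1-\tau)$.
\begin{enumerate}
\item[(a)] We have $\delta_r\ge g\tau$.
\item[(b)] Let $\Lambda$ be the norm of $\omega-\K$ induced by $\|\cdot\|_F$. If $6\Lambda^2\tau'\le g^2$, then $\delta_r\le6\Lambda^2\tau'/g$.
\item[(c)] If the system is symmetric in these coordinates, then
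\[
\delta_r\le\frac1{1-\tau}\sum_{l\le r<j}\sigma_l\sigma_j\sum_{i=1}^q(N_i)_{jl}^2\le\Big\|\sum_{i=1}^qN_i^2\Big\|_2\sqrt{\tau'} .
\]
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $X$ be a maximizer in \eqref{omegar} with $\|X\|_F=1$. The Eckart--Young theorem gives $\langle X,\Sigma\rangle_F^2\le1-\tau$. Hence $\omega_r\le\langle\K(X),X\rangle_F\le\omega-g\tau$.

Write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ keeps the first $r$ diagonal entries. Both $\omega-\K$ and its adjoint take opposite values at $\Sigma_1$ and $\Sigma_2$.

(b) If $\tau=0$, take $X=\Sigma$ in \eqref{omegar}. Otherwise, let the ROM consist of the leading $r\times r$ blocks. Then $\omega-\tilde\K$ is the compression of $\omega-\K$ to the matrices whose last $n-r$ columns vanish. Split the real matrices of this kind into the span of $\Sigma_1$ and its orthogonal complement, which is orthogonal to $\Sigma$. In an orthonormal basis the compression becomes
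\[
\begin{pmatrix}a&v_1^\top\\v_2&D\end{pmatrix},\qquad|a|\le\Lambda\tau',\quad\|v_1\|_2,\|v_2\|_2\le\Lambda\sqrt{\tau'},\quad D+D^\top\ge2gI .
\]
Note that $g\le\Lambda$, and put $\lambda_0=3\Lambda^2\tau'/g\le g/2$. The continuous function $\lambda\mapsto a-v_1^\top(D-\lambda I)^{-1}v_2$ maps $[-\lambda_0,\lambda_0]$ into itself. Any fixed point is an eigenvalue of the compression. So $\tilde\K$ has a real eigenvalue that is at least $\omega-\lambda_0$.

Let $S=\diag(\sigma_1,\dots,\sigma_r)>0$. The leading block of $\K(\Sigma)=\omega\Sigma$ gives $\bar\K(S)\le\omega S$. After a change of the reduced coordinates this reads $\bar\K(I)\le\omega I$. Proposition \ref{prop:rom}(a) now gives $\omega_r\ge\omega-2\lambda_0$.

(c) Since $\Sigma_1\Sigma_2=0$, we have
\[
\langle(\omega-\K)\Sigma_1,\Sigma_1\rangle_F=-\langle(\omega-\K)\Sigma_1,\Sigma_2\rangle_F=\langle\Pi(\Sigma_1),\Sigma_2\rangle_F .
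\]
Proposition \ref{prop:ray} with $Y=\Sigma_1/\|\Sigma_1\|_F$ gives the first inequality. The norm of the self-adjoint operator $\Pi$ is its spectral radius, which is at most $\|\Pi(I)\|_2$. This gives the second.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Time-limited balancing can lose a square root}

Let $n=3$, $q=2$, $r=2$ and $B=C^\top=e_1$. For small $\epsilon>0$, put
\[
A=\diag(1,0,-1/\epsilon),\qquad N_1=\sqrt{2\epsilon}\,(e_1e_2^\top+e_2e_1^\top),\qquad N_2=e_1e_3^\top+e_3e_1^\top .
\]
The operator $\K$ preserves diagonal matrices and acts on their entries by
\[
\begin{pmatrix}2&2\epsilon&1\\2\epsilon&0&0\\1&0&-2/\epsilon\end{pmatrix}.
\]
This matrix has exactly one positive eigenvalue. On matrices with zero diagonal, the eigenvalues of $\K$ are at most $1+2\epsilon$. Hence
\[
\omega=2+\frac{4\epsilon^2}\omega+\frac1{\omega+2/\epsilon}=2+\frac\epsilon2+O(\epsilon^2),
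\]
and $\Sigma$ is a multiple of $\diag(1,\epsilon,\epsilon/2)+O(\epsilon^2)$. Theorem \ref{thm:sym} applies with $g=1/2$ and $\kappa=2$.

Keeping the first and third states gives the growth rate $\omega'=2+1/(\omega'+2/\epsilon)$. Thus $\delta_2\le\omega-\omega'\le2\epsilon^2$.

The Gramians $P_T=Q_T$ are diagonal, and their direction converges to that of $\Sigma$. For large $T$, both methods of \cite{RJ} therefore delete the third state. The resulting impulse response is $\bar H(t)=\E[H(t)\mid w_1]$, and its growth rate $\bar\omega$ satisfies $\bar\omega=2+4\epsilon^2/\bar\omega$. Consequently, as $T\to\infty$,
\[
1-\frac{\|H-\bar H\|_T^2}{\|H\|_T^2}=\frac{\|\bar H\|_T^2}{\|H\|_T^2}=\e^{-(\omega-\bar\omega)T+O(1)},\qquad\omega-\bar\omega=\frac\epsilon2+O(\epsilon^2).
\]
Balancing thus covers a horizon of order $1/\epsilon$, while the optimal horizon is at least $1/(2\epsilon^2)$. It discards a fast state that has the smallest HSV but contributes more to the growth rate than the second state does.

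\subsection{The heat equation with space-time white noise}

On a circle of length $2\pi$, consider
\[
\frac{\partial\mathcal X}{\partial t}=\frac12\Delta\mathcal X+\sqrt{2\pi a}\;\mathcal X\,\dot W,\qquad a>0,
\]
where $\dot W$ is space-time white noise. We use the Galerkin discretization with the Fourier modes $|k|\le K$ and let $B=C^\top$ be the constant mode. In the real trigonometric basis, this is a symmetric system with $n=2K+1$ and $q=4K+1$. Without noise, order one would be exact. Define $\omega_\infty>0$ and $\Gamma$ by
\[
a\sum_{k\in\mathbb Z}\frac1{\omega_\infty+k^2}=1,\qquad\Gamma=4\Big(\sum_{k\in\mathbb Z}\frac1{(\omega_\infty+k^2)^2}\Big)^{-1}.
\]

\begin{prop}
Let $r\to\infty$ and $K/r\to\infty$. Then $r\delta_r\to\Gamma$. If also $T/r\to\lambda\in(0,\infty)$, then
\[
\varepsilon_r(T)^2\to1-\e^{-\Gamma\lambda}.
\]
Both statements hold for real and for complex ROMs.
\end{prop}

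For a fine discretization, a relative error $\varepsilon\in(0,1)$ on a long interval therefore requires asymptotically $\Gamma T/|\log(1-\varepsilon^2)|$ states, and this number is sufficient.

\begin{proof}
In the complex Fourier basis,
\[
\K(X)_{kl}=-\frac{k^2+l^2}2X_{kl}+a\sum_{k'-l'=k-l}X_{k'l'} .
\]
Up to sign, this is the truncated two-particle operator with a point interaction \cite{Kardar}. Each diagonal $k-l=j$ is invariant.

On the main diagonal, $\K$ is a rank one perturbation of a negative semidefinite operator. Its only positive eigenvalue $\omega$ solves $a\sum_{|k|\le K}(\omega+k^2)^{-1}=1$, so $\omega\to\omega_\infty$. The normalized eigenvector $\Sigma$ has entries $\sigma_k=s/(\omega+k^2)$, now indexed by frequency, where $4s^2\to\Gamma$.

For $j\ne0$ we have $(k^2+l^2)/2=(k-j/2)^2+j^2/4$. The sum $a\sum_{k\in\mathbb Z}(\omega_\infty+(k-j/2)^2)^{-1}$ equals $1$ for even $j$ and $\tanh^2(\pi\sqrt{\omega_\infty})$ for odd $j$. The Cauchy--Schwarz inequality therefore gives $\K\le\omega_\infty-1/4$ on these diagonals. For large $K$, the hypotheses of Theorem \ref{thm:sym} hold with $g=\frac12\min\{\omega_\infty,1/4\}$ and the bounded constant $\kappa=\omega/s$. So the second claim follows from the first.

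For the upper bound, keep the frequencies $|k|\le\ell=\lfloor(r-1)/2\rfloor$. They span a subspace with a real basis. Since $a\tr\Sigma=s$, Proposition \ref{prop:hsv}(c) gives
\[
\delta_r\le(1+o(1))\,a\tr\Sigma_1\tr\Sigma_2\le(1+o(1))\frac{2s^2}\ell=\frac{\Gamma+o(1)}r .
\]

For the lower bound, let $\mathcal D$ multiply the $(k,l)$ entry by $1+(k^2+l^2)/2$. Put $\|Z\|_{\mathcal D}^2=\langle\mathcal DZ,Z\rangle_F$ and
\[
\mathcal G=\omega-\K+g\langle\cdot,\Sigma\rangle_F\Sigma\ \ge\ g .
\]
The positive constants $c_i$ below depend only on $a$. The Cauchy--Schwarz inequality on each diagonal gives $0\le\Pi\le\frac12\mathcal D+c_1$. Together with $\mathcal G\ge g$, this implies $\mathcal G\ge c_2\mathcal D$.

Fix a large integer $K_0$ and split $Z=Z_0+Z_1$, where $Z_1$ contains the entries with $|k|,|l|>K_0$. The same inequality gives $\langle\Pi(Z_1),Z_1\rangle_F\le(4a/K_0)\|Z_1\|_{\mathcal D}^2$. Also $\|Z_1\|_F\le\|Z_1\|_{\mathcal D}/K_0$. Hence, for all $Y$,
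\[
|\langle(\mathcal G-\mathcal D)Z_1,Y\rangle_F|\le c_3K_0^{-1/2}\|Z_1\|_{\mathcal D}\|Y\|_{\mathcal D}.
\]
It follows that
\begin{align*}
\langle\mathcal GZ,Z\rangle_F&\ge c_2\|Z_0\|_{\mathcal D}^2-2c_3K_0^{-1/2}\|Z_0\|_{\mathcal D}\|Z_1\|_{\mathcal D}+(1-c_3K_0^{-1/2})\|Z_1\|_{\mathcal D}^2\\
&\ge(1-c_4K_0^{-1/2})\|Z_1\|_{\mathcal D}^2 .
\end{align*}
Take $Z=X_r-\theta\Sigma$ with $\theta=\langle X_r,\Sigma\rangle_F$. The left side is then $\delta_r$, and $\theta^2\ge1-\delta_r/g\to1$. Since $Z$ is Hermitian,
\[
\|Z_1\|_{\mathcal D}^2\ge\sum_{|k|,|l|>K_0}|kZ_{kl}|^2 .
\]
The matrix $(kZ_{kl})$ differs from $-\theta\diag(k\sigma_k)$ by a matrix of rank at most $r$. For $K_0^2\ge\omega_\infty$, the numbers $|k|\sigma_k$ decrease in $|k|>K_0$. The Eckart--Young theorem yields
\[
\|Z_1\|_{\mathcal D}^2\ge\theta^2\sum_{K_0+\lceil r/2\rceil<|k|\le K}k^2\sigma_k^2=\frac{\Gamma+o(1)}r .
\]
Thus $\liminf r\delta_r\ge(1-c_4K_0^{-1/2})\Gamma$. Letting $K_0\to\infty$ completes the proof.
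\end{proof}

\end{document}
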